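# Language Models without the Tokenizer: The Cost of Learning Canonicality

Claude

*Autonomous unpublished manuscript*

## Abstract

Vieira et al. (2025) showed that forbidding the token strings that byte-pair encoding (BPE) never outputs can only lower a language model's log-loss. We ask how much training text a learner needs to obtain the same gain when it sees only token identifiers, as standard models do. We study BPE with $V$ tokens and no pre-tokenizer.

With unlimited computation, $O(V\log V/\varepsilon)$ strings recover the gain to within $\varepsilon$. In polynomial time, $\tilde O(V^{3/2}/\varepsilon^2)$ tokens recover the per-token gain of local masking, provided the base model gives canonical continuations at least inverse-polynomial total probability.

We prove two lower bounds at the exponent $3/2$, both on constructed instances. First, the mask can gain a constant while learners whose logits are polynomials in the data, of degree and magnitude $V^{o(1)}$, gain $o(1)$ from $V^{3/2-o(1)}$ strings. Second, under the planted clique conjecture, the mask can gain nearly $V^{-1/2}$ while every polynomial-time learner obtains a vanishing fraction of that from $\Theta(V^2)$ strings.

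## 1 Introduction

A language model meets its tokenizer only through the integers that the tokenizer emits. Suppose the merge rules of BPE (Gage, 1994; Sennrich et al., 2016) are `(b,c)`, `(a,b)`, `(c,d)`, in that order. Then `ab` and `cd` are tokens, but the bigram `ab·cd` is *noncanonical*: the text `abcd` is always encoded as `a·bc·d`. Anyone holding the merge list can see this. The model sees only that two identifiers have not yet appeared side by side.

Vieira et al. (2025) supply the missing knowledge directly, either by masking noncanonical next tokens or by conditioning the whole string on canonicality. They prove that neither method can hurt, and they measure modest gains. Chatzi et al. (2025) independently prove the guarantee for masking. Kim (2026) proves width, depth and data-efficiency benefits of training under masks that come from program analyses. Sato and Sasano (2026) find experimentally that models pick up information from merge rules.

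**How long does the gain last?** These works do not determine when training makes the BPE mask unnecessary. Two natural guesses are $V\log V$ examples, the description length of the tokenizer, and $V^2$ examples, the size of its bigram table. We show that the answer depends on computation:

- With unlimited computation, $O(V\log V)$ strings recover the gain of either method to within a constant (Theorem 1).
- In polynomial time, $\tilde O(V^{3/2})$ tokens do so for masking, if canonical continuations have inverse-polynomial probability under the base model (Theorem 2).
- For low-degree learners with moderate logits, the exponent cannot be less than $3/2$ (Theorem 3). This is our main result, and it uses no conjecture.
- Under the planted clique conjecture, all polynomial-time learners miss a gain of nearly $V^{-1/2}$ even after $\Theta(V^2)$ strings (Theorem 4).

Trade-offs between data and running time are known for other learning problems (e.g., Daniely et al., 2013). We know of no earlier one for canonicality.

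## 2 Preliminaries

Logarithms are natural unless a base is shown, $\tilde O$ hides logarithmic factors, and $\operatorname{avg}$ is a uniform average.

### 2.1 Byte-Pair Encoding

A **merge list** is a list of pairs of subwords. A rule's **rank** is its position in the list, starting from 1. The **run** of a character string starts from its characters and repeatedly applies the available merge of lowest rank, leftmost first. The final token string is the encoding.

We allow *improper* lists, in which a rule may precede the rules that build its operands. Like Vieira et al., we assume that each token's spelling encodes to that token. The $V\ge2$ tokens carry arbitrary identifiers $1,\dots,V$.

### 2.2 Canonicality

A token string is **canonical** if it is the encoding of some text. This holds if and only if all of its bigrams are canonical (Vieira et al., 2025, Theorem 1).

Fix a **base model** $p$ over token strings.

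- The **local model** $\ell$ deletes noncanonical continuations from each next-token distribution of $p$ and renormalizes. The end-of-string event is always allowed.
- The **global model** $g$ is $p$ conditioned on canonicality. We write $Z$ for the probability of that event.

Models may have total mass below one. The **source** $p^\star$ is a distribution on canonical strings under which $p$ has finite log-loss. The **gain** of a model $r$ is

$$\operatorname{gain}(r)=\mathrm{KL}(p^\star\|p)-\mathrm{KL}(p^\star\|r)=\mathbb E_{\boldsymbol\delta\sim p^\star}\log\frac{r(\boldsymbol\delta)}{p(\boldsymbol\delta)}.$$

Vieira et al. show that $\operatorname{gain}(\ell)\ge0$ and $\operatorname{gain}(g)=-\log Z$.

### 2.3 Blind Learners

**Definition 1.** A **blind learner** receives $V$, access to the next-token distributions of $p$, and a corpus written in token identifiers. It receives no spellings and no merge rules, and it outputs a model $r$. It is **polynomial-time** if both training and evaluating $r$ on a string take polynomial time.

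Unless stated otherwise, the corpus consists of $n$ independent strings from $p^\star$.

## 3 Canonicality by Learning

### 3.1 With Unlimited Computation

Our reference point follows from the standard progressive mixture argument (see Yang and Barron, 1999).

**Theorem 1.** *There is a blind learner, with no bound on running time, such that for every tokenizer, base model and source,*

$$\mathbb E\operatorname{gain}(r)\ \ge\ \max\{\operatorname{gain}(\ell),\operatorname{gain}(g)\}-\frac{3V\log V+1}{n+1}.$$

Proof: See App. B.1.

### 3.2 In Polynomial Time

That learner enumerates all tokenizers. We can instead learn an additive bigram correction to the logits of $p$ over a convex set. We use matrix multiplicative weights (Tsuda et al., 2005), in the bounded-diagonal form of Hazan et al. (2012). The work specific to BPE is to show that a small set suffices.

**Theorem 2.** *Let $T\ge V\log(6V)$ and $0<\zeta\le1$. There is a blind online predictor, running in time polynomial in $V$, $T$ and $\log(1/\zeta)$, with the following guarantee. Take any corpus of canonical strings with at most $T$ prediction steps. Suppose that at each step $p$ gives total probability at least $\zeta$ to canonical continuations. Then the predictor's total log-loss exceeds that of $\ell$ by at most*

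$$O\big(V^{3/4}\,T^{1/2}\,\log^3V\,\log(T/\zeta)\big).$$

Proof: See Apps. B.2 and B.3.

The excess per step is therefore at most $\varepsilon$ once $T$ reaches $\tilde O(V^{3/2}/\varepsilon^2)$.

For $n$ independent strings of at most $L$ steps each, put $T=nL$ and average the $n$ models that the predictor defines at the starts of the strings. By Jensen's inequality, the expected gain of this average is at least $\operatorname{gain}(\ell)-\tilde O(V^{3/4}\sqrt{L/n})$.

## 4 Barriers to Learning Canonicality

### 4.1 A Family of Tokenizers

**Definition 2.** Let $X$ and $Y$ be disjoint sets of size $m$. Choose a label set $\Lambda$, a **pattern** $\Pi\subseteq\Lambda^2$, and a **labeling** $f\colon X\cup Y\to\Lambda$. The characters are $a_v$ for $v\in X\cup Y$, and $b_i,c_i$ for $i\in\Lambda$. The merge list contains, in order:

1. $(b_i,c_j)$ for each $(i,j)\in\Pi$;
2. $(a_x,b_{f(x)})$ for each $x\in X$, producing a token named $x$;
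3. $(c_{f(y)},a_y)$ for each $y\in Y$, producing a token named $y$.

Identifiers do not depend on $f$. The base model $p$ is uniform on the $m^2$ strings $x\cdot y$, and the source is $p^\star=g$.

Here $V=4m+2|\Lambda|+|\Pi|$. The string $x\cdot y$ spells $a_xb_{f(x)}c_{f(y)}a_y$, so

$$x\cdot y\text{ is canonical}\iff(f(x),f(y))\notin\Pi.$$

We call $e=(x,y)$ a **cell** and write $A_e$ for the indicator that it is canonical. Let $Z_x$ be the canonical fraction of row $x$. Then

$$-\log Z=\operatorname{gain}(g)\ \ge\ \operatorname{gain}(\ell)=\operatorname{avg}_x\frac{Z_x}{Z}\log\frac1{Z_x}\ \ge\ \operatorname{avg}_xZ_x(1-Z_x).\tag{1}$$

The labeling will be random. In the exponentially unlikely event $Z=0$, all gains are defined to be zero. The learner may know everything except $f$.

The large alphabet is inessential. Spell the $i$-th character as $0^i1$ and put the rules $(0,0^{i-1}1)$ at the front of the list. These rules rebuild the characters before any other rule fires, at a cost of two extra tokens.

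### 4.2 Low-Degree Learners

**Why low degree?** Polynomials of logarithmic degree capture subgraph counts and many spectral methods. They are a standard model for locating computational thresholds in estimation (Schramm and Wein, 2022).

In this subsection, the corpus is obtained by drawing $\mathrm{Poisson}(n)$ strings from $p$ and keeping the canonical ones. These are independent samples from $p^\star$, and their expected number is $Zn$.

**Definition 3.** A **$(d,B)$-learner** outputs an autoregressive softmax model. Let $F_x$ be its logit for $x$ as the first token, and $F_{xy}$ its logit for $y$ after $x$. We require that:

- each of these logits is a polynomial of degree at most $d$ in the cell counts;
- $\mathbb E\operatorname{avg}_xF_x^2\le B^2$ and $\mathbb E\operatorname{avg}_{x,y}F_{xy}^2\le B^2$.

There is no limit on the model's width or number of parameters.

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds for all sufficiently large $q$ and all $\eta\in[10/q,\,1/2]$. Let $m=q^2$ and $\Lambda=\{1,\dots,q\}$, with independent uniform labels, so that $V=\Theta(q^2)$. There is a pattern $\Pi$ for which:*

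1. *$\mathbb E\operatorname{gain}(g)\ge\mathbb E\operatorname{gain}(\ell)\ge\eta/5$.*
2. *If $1\le d<q$ and $n\le c\,V^{3/2}/(\eta\,d^6\log^2V)$, then every $(d,B)$-learner has*
$$\mathbb E\operatorname{gain}(r)\ \le\ C\,B\,d\,\sqrt\eta\;V^{-1/4}\log V.$$

Proof: See App. C.

Take $\eta=1/2$ and $d,B=V^{o(1)}$. Masking gains a constant without any training. The learner gains $o(1)$ after $V^{3/2-o(1)}$ strings. The algorithm of Theorem 2, with $\zeta=1/m$, succeeds at the same exponent. Theorem 1 shows that the corpus determines a good model long before that.

**Connections to block models.** Low-degree bounds for block models with many communities are due to Luo and Gao (2024), Chin et al. (2025), and Carpentier et al. (2025). Their basic model has one edge probability within communities and another between them. For a constant gain we use a random pattern in which a constant fraction of label pairs have probability exactly zero. Our proof adapts the recursion of Schramm and Wein (2022), in the dual form of Sohn and Wein (2025), by conditioning on cells being canonical.

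### 4.3 All Polynomial-Time Learners

We use the following standard form of the planted clique conjecture. See Hirahara and Shimizu (2024) on its variants.

**Conjecture 1.** *Fix $\gamma>0$. Take $G(N,1/2)$, select each vertex independently with probability $\theta_N\le N^{-1/2-\gamma}$, and make the selected vertices a clique. Every randomized polynomial-time test distinguishes the result from $G(N,1/2)$ with advantage $o(1)$.*

**Theorem 4.** *Assume Conjecture 1 and fix $\gamma\in(0,1/2)$. There are random instances of Definition 2, with $n=\Theta(V^2)$ and $\eta=\Theta(V^{-1/2-\gamma})$, such that:*

1. *With probability $1-o(1)$, both $\operatorname{gain}(\ell)$ and $\operatorname{gain}(g)$ are $(1+o(1))\eta$.*
2. *For every polynomial-time blind learner and every constant $c>0$, $\Pr[\operatorname{gain}(r)\ge c\eta]\to0$.*

Proof: See App. D.

On these instances, the learner of Theorem 1 has expected gain $(1-o(1))\eta$. The product $n\eta=\Theta(V^{3/2-\gamma})$ again approaches the exponent $3/2$.

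The reduction hides one unknown class among many simulated ones, an idea due to Kothari et al. (2023). Their reduction assumes exact recovery. Ours needs only a small improvement in log-loss.

## Conclusion

A BPE tokenizer takes $O(V\log V)$ bits to describe, and with unlimited computation a comparable amount of text replaces it. For local masking, under the mild condition of Theorem 2, $\tilde O(V^{3/2})$ tokens replace it in polynomial time. Low-degree learners with moderate logits cannot improve that exponent. Under the planted clique conjecture, a polynomial gap exists for all efficient learners at smaller gains. Enforcing canonicality can therefore supply information that the corpus already contains but that efficient training fails to extract.

## A Limitations and Future Work

**Classes of learners.** Theorem 3 covers only $(d,B)$-learners, and we do not claim that the algorithm of Theorem 2 is one. Theorem 4 covers all polynomial-time learners, but it is conditional and concerns a vanishing gain. Hardness at constant gain for all polynomial-time learners remains open.

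**Accuracy.** Our upper and lower bounds agree in the exponent of $V$. They differ in the dependence on accuracy: $\varepsilon^{-2}$ versus $\varepsilon^{-1}$.

**Natural text.** The hard tokenizers and sources are constructed, and the tokenizers are not trained on those sources. We report no experiments.

**Spellings.** Showing the learner the spellings reveals $f$ and reduces our instances to estimating a distribution on $\Lambda^2$. Whether spellings close the gap for every tokenizer is open.

## B Proofs for Section 3

We use a locality property related to Lemma 1 of Vieira et al. (2025). It follows directly from the priority rule.

> **Locality.** Until a merge crosses an end of a character span, the steps inside the span are those of the span's own run. A step taken elsewhere during this time has rank at most that of the span's next step, if there is one.

In particular, a token is always built by its own run. Delete all rules that never fire, which changes no run. Each token that is not a character now has exactly one rule, whose operands are its **left child** and **right child**. Fewer than $V$ rules remain. This is the normalization used by Jiang and Gong (2026).

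### B.1 Proof of Theorem 1

List the rules as triples of identifiers: left child, right child, result. This list determines the tokenizer up to renaming characters, so there are at most $V^{3V}$ canonical languages. Form the local and global versions of $p$ for each language, where defined. This gives $K\le2V^{3V}$ candidates, including $\ell$ and $g$.

Put a uniform prior on the candidates, and let $r_t$ be the posterior predictive model after $t$ strings. For any candidate $r'$, the chain rule gives

$$\prod_{t=0}^nr_t(\boldsymbol\delta^{(t+1)})\ \ge\ \frac1K\prod_{t=0}^nr'(\boldsymbol\delta^{(t+1)}).$$

Take logarithms and expectations. By concavity, $r=\operatorname{avg}_{0\le t\le n}r_t$ satisfies $\mathbb E\operatorname{gain}(r)\ge\operatorname{gain}(r')-(\log K)/(n+1)$. ∎

### B.2 Factoring the Mask

The forest in the next proof is the successor forest of Jiang and Gong (2026). The comparison of spines follows Vieira et al. (2025).

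**Lemma 1.** *There are two orderings of the vocabulary, one for each position, in which the noncanonical bigrams form a union of fewer than $V$ products of intervals.*

*Proof.* Let $\rho_1,\rho_2,\dots$ be the ranks of the steps in the run of a token $\delta$, followed by one dummy step of rank $\infty$. Let $M_i=\max_{h\le i}\rho_h$. Let $b(s)$ be the largest finite rank in the run of a token $s$, with $b(s)=0$ for characters.

The **right spine** of $\delta$ consists of $\delta$, its right child, that child's right child, and so on. The **life** of $s$ on this spine is the set of steps just before which $s$ is the rightmost token. Let $R_s(\delta)$ be the largest rank in that life, so $R_\delta(\delta)=\infty$. Locality gives two facts:

- (a) The running maximum at the step creating $s$ is $b(s)$.
- (b) If $t$ is the parent of $s$ on the spine, then $R_s(\delta)=R_s(t)$. Indeed, each step of the life outside the span of $t$ has rank at most that of the next step inside it.

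Define $\rho'_j$, $M'_j$ and $R'_{s'}(\delta')$ in the same way for the left spine of $\delta'$.

Run $\delta$ and $\delta'$ side by side, with merges across their boundary disabled. Left step $i$ precedes right step $j$ if and only if $M_i\le M'_j$. To see this, suppose $M_i\le M'_j$. The right step that attains $M'_j$ cannot be taken while any of the first $i$ left steps is pending. The other case is symmetric.

By (a), it follows that $s$ is created before right step $j$ exactly when $b(s)\le M'_j$. Likewise, $s'$ is created before left step $i$ exactly when $b(s')<M_i$.

The bigram is noncanonical exactly when, at some moment, the two boundary tokens form a rule $(s,s')$ of rank $\mu$ and the pending steps satisfy $\rho_i>\mu$ and $\rho'_j\ge\mu$. For a fixed rule, we claim that this happens if and only if both of the following hold:

- (A) The life of $s$ has a step $i$ with $\rho_i>\mu$ and $M_i>b(s')$.
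- (B) The life of $s'$ has a step $j$ with $\rho'_j\ge\mu$ and $M'_j\ge b(s)$.

For necessity, take the pending steps. For sufficiency, consider the moment just before the earlier of $i$ and $j$. Both $s$ and $s'$ are then at the boundary. If $i$ is earlier, the pending right rank is at least $\rho_i>\mu$. If $j$ is earlier, the pending left rank exceeds $\rho'_j\ge\mu$. This proves the claim.

By (a), condition (A) says $R_s(\delta)>\mu$ if $b(s)>b(s')$, and $R_s(\delta)>\max\{\mu,b(s')\}$ otherwise. Condition (B) says $R'_{s'}(\delta')\ge\mu$ if $b(s')\ge b(s)$, and $R'_{s'}(\delta')\ge\max\{\mu,b(s)\}$ otherwise. Each threshold depends only on the rule.

Form a forest by hanging each token $t$ below its right child $s$. List it in preorder, visiting the tokens directly below $s$ in decreasing order of $R_s(t)$. By (b), the tokens satisfying (A) are $s$ and an initial sequence of its subtrees, so they form an interval. The mirror construction handles (B). Each rule thus contributes one product of intervals. ∎

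*Remark.* For improper lists, the parent's rank cannot replace $R_s(\delta)$. Under the list `(ab,c)`, `(c,d)`, `(a,b)`, the bigram `abc·d` re-encodes as `ab·cd`. The `find_conflict` test of Vieira et al., which compares parent ranks, accepts this bigram. We do not use that test.

**Lemma 2.** *There are vectors $u_\delta,v_\delta$ of squared norm at most $\Gamma=3V^{1/4}J^{5/2}$, where $J=1+\lceil\log_2V\rceil$, such that $\langle u_\delta,v_{\delta'}\rangle$ is $0$ on canonical bigrams and at least $1$ on the others.*

*Proof.* An interval is a union of at most $2J$ dyadic intervals, and each position lies in $J$ dyadic intervals. By Lemma 1, the noncanonical set is the union of a set $\mathcal P$ of at most $z=4VJ^2$ dyadic products $I\times I'$.

Call $I$ *heavy* if it occurs in more than $\sqrt z$ of them. At most $\sqrt z$ intervals are heavy. Take orthonormal vectors $\mathbf e_I$ and $\mathbf e'_{I'}$ for the row and column intervals, and set

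$$\mathbf a_I=\begin{cases}z^{1/8}\,\mathbf e_I&I\text{ heavy},\\ z^{-1/8}\sum_{I':\,I\times I'\in\mathcal P}\mathbf e'_{I'}&\text{otherwise},\end{cases}\qquad \mathbf b_{I'}=z^{1/8}\mathbf e'_{I'}+z^{-1/8}\!\!\sum_{\text{heavy }I:\,I\times I'\in\mathcal P}\!\!\mathbf e_I .$$

Then $\langle\mathbf a_I,\mathbf b_{I'}\rangle=\mathbf 1\{I\times I'\in\mathcal P\}$, and all squared norms are at most $2z^{1/4}$. Put $u_\delta=\sum_{I\ni\delta}\mathbf a_I$ and $v_{\delta'}=\sum_{I'\ni\delta'}\mathbf b_{I'}$. Their squared norms are at most $2J^2z^{1/4}\le\Gamma$. Their inner product counts the members of $\mathcal P$ that contain the bigram. ∎

### B.3 Proof of Theorem 2

**The predictor.** Let $\beta=\Gamma\log(T/\zeta)$. Let $\mathcal K$ be the set of positive semidefinite $2V\times2V$ matrices with diagonal entries at most $\beta$. All entries of such a matrix lie in $[-\beta,\beta]$.

After token $x$, a matrix $W\in\mathcal K$ predicts $y$ with probability proportional to

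$$p(y\mid\text{context})\,\exp(-W_{x,V+y}).$$

No correction is applied to the end-of-string event or at the first position. The log-loss of each step is convex in $W$.

Let $W^\star\in\mathcal K$ be $\log(T/\zeta)$ times the Gram matrix of the vectors in Lemma 2. It leaves canonical weights unchanged and reduces the total noncanonical weight to at most $\zeta/T$. Its total loss therefore exceeds that of $\ell$ by at most $T\log(1+1/T)\le1$.

The gradient at step $t$ is $G_t=\frac12(\mathbf e_x\mathbf a^\top+\mathbf a\mathbf e_x^\top)$, or zero at a first position. Here $\mathbf a$ is supported on the last $V$ coordinates, where it equals the observed token's indicator minus the predicted probabilities. Since $\|\mathbf a\|_1\le2$ and $\mathbf a\perp\mathbf e_x$, we have $\|G_t\|\le1$ and

$$\langle G_t^2,W\rangle=\tfrac14\big(\|\mathbf a\|_2^2W_{xx}+\mathbf a^\top W\mathbf a\big)\le2\beta\qquad\text{for all }W\in\mathcal K.$$

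Let $\Psi(W,W')=\operatorname{Tr}(W\log W-W\log W'-W+W')$ and $\nu=\sqrt{V\log(6V)/T}\le1$. At step $t$, predict with the minimizer $W_t$ over $\mathcal K$ of

$$\Phi_t(W)=\Psi(W,\beta I)+\nu\sum_{h<t}\langle G_h,W\rangle.$$

**Regret.** The minimizer is positive definite, and first-order optimality gives $\Phi_t(W)\ge\Phi_t(W_t)+\Psi(W,W_t)$ on $\mathcal K$. Minimizing $\Psi(W,W_t)+\nu\langle G_t,W\rangle$ over all positive semidefinite $W$ then gives

$$\Phi_{t+1}(W_{t+1})-\Phi_t(W_t)\ \ge\ \operatorname{Tr}W_t-\operatorname{Tr}e^{\log W_t-\nu G_t}\ \ge\ \nu\langle G_t,W_t\rangle-2\nu^2\beta.$$

The last step uses the Golden–Thompson inequality $\operatorname{Tr}e^{P+Q}\le\operatorname{Tr}(e^Pe^Q)$ and the bound $e^{-u}\le1-u+u^2$ for $|u|\le1$.

The eigenvalues of $W^\star$ sum to at most $2V\beta$, so $\Psi(W^\star,\beta I)\le2V\beta\log(6V)$. Sum over $t$, use $\Phi_1(W_1)=0$, and compare the final minimizer with $W^\star$. This yields

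$$\sum_t\langle G_t,W_t-W^\star\rangle\ \le\ \frac{2V\beta\log(6V)}\nu+2\nu\beta T\ =\ 4\beta\sqrt{TV\log(6V)}.$$

By convexity, the left side bounds the excess loss over $W^\star$.

**Running time.** Each $\Phi_t$ is strongly convex, so $W_t$ can be found to entrywise error $1/T$ in polynomial time. Predicting and taking gradients at these approximations adds at most $2$ to the bound. ∎

## C Proof of Theorem 3

### C.1 Choosing the Pattern

Define

$$\xi(i,j)=\frac{\mathbf 1\{(i,j)\notin\Pi\}}{1-\eta}-1\in[-1,1],\qquad\sigma=\sqrt{2\eta q}\ge1,\qquad t=2\lceil4\log_2q\rceil.$$

A **pinned graph** $H$ is a bipartite multigraph without isolated vertices in which some vertices, at least one per component, have fixed labels. The other vertices are **free**. Let $\mu(H)$ be the expected product of $\xi$ over the edges when the free labels are independent and uniform. We call a label pair **allowed** if it is not in $\Pi$.

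**Lemma 3.** *For large $q$, there is a pattern such that:*

1. *$\big||\Pi|/q^2-\eta\big|\le1/q$.*
2. *Any $h$ left labels, with $1\le h\le\frac12\log_2q$, have at least $2^{-h-1}q$ common allowed right labels.*
3. *Every pinned graph with $1\le k\le q$ edges and $v$ free vertices satisfies $|\mu(H)|\le(4tk\sigma)^kq^{-v}$.*

*Proof.* Put each pair in $\Pi$ independently with probability $\eta$. Property 1 fails with probability at most $1/4$, by Chebyshev's inequality. By a Chernoff bound, property 2 fails for a given set with probability at most $e^{-\sqrt q/8}$. There are $q^{O(\log q)}$ such sets, so it holds with probability $1-o(1)$.

For property 3, note that $\mu(H)^t$ is the moment of $t$ copies of $H$ that share their pinned vertices. This graph has $tk$ edges, at most $2tk$ vertices, and $tv\le tk$ free vertices.

Fix its labels and group its edges into *bundles* by label pair. The variables $\xi(i,j)$ are independent and centered. For $h\ge2$ they satisfy $\mathbb E|\xi|^h\le\eta/(1-\eta)\le2\eta$. Hence the expectation over $\Pi$ is zero if some bundle has a single edge. Otherwise there are $b\le tk/2$ bundles, and the expectation has magnitude at most $(2\eta)^b$.

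Treat left and right labels as distinct. Let $u$ be the number of labels used by free vertices but by no pinned vertex. In the graph whose vertices are labels and whose edges are bundles, every component contains a pinned label. Therefore $u\le b$, and the magnitude is at most $(2\eta)^u$.

Now describe a labeling by going through the free vertices in order. Each either takes a new label or copies that of a pinned or earlier vertex. There are at most $(2tk)^{tk}$ such descriptions. One with $u$ new labels has at most $q^u$ realizations, each of probability $q^{-tv}$. Thus

$$\mathbb E_\Pi\,\mu(H)^t\ \le\ (2tk)^{tk}q^{-tv}\max_{u\le tk/2}(2\eta q)^u\ \le\ \big((2tk\sigma)^kq^{-v}\big)^t.$$

Since $t$ is even, Markov's inequality shows that property 3 fails for $H$ with probability at most $2^{-tk}\le q^{-8k}$. There are at most $k^{2k}(q+1)^{2k}\le q^{6k}$ pinned graphs with $k$ edges. A union bound completes the proof. ∎

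Fix such a pattern. For a cell $e=(x,y)$, write $\xi_e=\xi(f(x),f(y))$. We regard a set $\alpha$ of cells as a bipartite graph. Superscripts denote products, as in $A^\alpha=\prod_{e\in\alpha}A_e$.

**Lemma 4.** *$\Pr[A^\alpha=1]\ge16^{-|\alpha|}$ for every $\alpha$.*

*Proof.* By property 2 with $h=1$, some right label $j_0$ is allowed with at least $q/4$ left labels. All left vertices of $\alpha$ receive such labels with probability at least $4^{-|\alpha|}$. Condition on these labels.

Consider a right vertex of degree $h$. If $h\le\frac12\log_2q$, all its edges are allowed with probability at least $2^{-h-1}\ge4^{-h}$. Otherwise, it receives the label $j_0$ with probability $1/q\ge4^{-h}$. Right labels are independent, and the degrees sum to $|\alpha|$. ∎

### C.2 Polynomials Cannot Predict a Cell

Let $K=4t(d+1)=O(d\log q)$.

**Lemma 5.** *Under the hypotheses of Theorem 3(2), every cell $e_0$ and every polynomial $F$ of degree at most $d$ in the counts satisfy*

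$$|\mathbb E[\xi_{e_0}F]|\ \le\ 2K\sqrt{\eta/q}\ \sqrt{\mathbb EF^2}.$$

*Proof.* **Step 1: binary observations.** Put $\lambda=n/m^2$, which is at most $1$ for small $c$. Put $\pi=1-e^{-\lambda}$.

The count of cell $e$ can be written as $A_eP_eT_e$. Here $P_e\sim\mathrm{Bernoulli}(\pi)$, and $T_e$ is a $\mathrm{Poisson}(\lambda)$ variable conditioned to be positive. These variables are independent of each other and of $f$.

Averaging $F$ over the $T_e$ preserves its correlation with $\xi_{e_0}$ and does not increase $\mathbb EF^2$. So we may assume that $F$ is a multilinear polynomial of degree at most $d$ in the bits $O_e=A_eP_e$.

**Step 2: a dual certificate.** Define numbers $w_\beta$ by Möbius inversion from

$$\sum_{\beta\subseteq\alpha}w_\beta=\mathbb E[\xi_{e_0}\mid A^\alpha=1]\qquad\text{for all }\alpha,\tag{2}$$

and set

$$U=\sum_{|\beta|\le d}w_\beta\prod_{e\in\beta}\frac{P_e-\pi}{1-\pi}.$$

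For $|\alpha|\le d$, independence gives

$$\mathbb E[UO^\alpha]=\pi^{|\alpha|}\,\mathbb E[A^\alpha]\sum_{\beta\subseteq\alpha}w_\beta=\mathbb E[\xi_{e_0}O^\alpha].$$

Hence $\mathbb E[\xi_{e_0}F]=\mathbb E[UF]$. By Cauchy–Schwarz, it suffices to show $\mathbb EU^2\le4K^2\eta/q$. The products in $U$ are orthogonal, and $\pi/(1-\pi)=e^\lambda-1\le2\lambda$. Therefore

$$\mathbb EU^2\le\sum_{|\alpha|\le d}w_\alpha^2\,(2\lambda)^{|\alpha|}.\tag{3}$$

**Step 3: only connected graphs contribute.** Call $\alpha$ *rooted* if $\alpha\cup\{e_0\}$ is connected. Suppose $\alpha$ is not rooted, and let $\alpha_1\subsetneq\alpha$ be its part in the component of $e_0$. Labels in different components are independent. So for every $\beta\subseteq\alpha$, the quantity $\mathbb E[\xi_{e_0}\mid A^\beta=1]$ depends only on $\beta\cap\alpha_1$. Its alternating sum over $\beta\subseteq\alpha$, which is $w_\alpha$, therefore vanishes.

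**Step 4: a recursion.** Define

$$\hat w_\beta=w_\beta\,\mathbb E(1+\xi)^\beta=w_\beta\,\frac{\Pr[A^\beta=1]}{(1-\eta)^{|\beta|}}.$$

By Lemma 4, $|w_\beta|\le16^{|\beta|}|\hat w_\beta|$.

Equation (2) for a set $\alpha'$ is equivalent to

$$\mathbb E[\xi_{e_0}(1+\xi)^{\alpha'}]=\sum_{\beta\subseteq\alpha'}w_\beta\,\mathbb E(1+\xi)^{\alpha'}.$$

Multiply by $(-1)^{|\alpha\setminus\alpha'|}$ and sum over $\alpha'\subseteq\alpha$. The left side becomes $\mathbb E[\xi_{e_0}\xi^\alpha]$. The right side becomes $\sum_{\beta\subseteq\alpha}w_\beta\,\mathbb E[(1+\xi)^\beta\xi^{\alpha\setminus\beta}]$. Isolating the term $\beta=\alpha$ gives

$$\hat w_\alpha=\mathbb E[\xi_{e_0}\xi^\alpha]-\sum_{\beta\subsetneq\alpha}\hat w_\beta\;\mathbb E[\xi^{\alpha\setminus\beta}\mid A^\beta=1].\tag{4}$$

Let $\alpha$ be rooted, with $k\le d$ edges. Let $v(\alpha)$ be the number of its vertices outside $e_0$. We apply property 3 of Lemma 3 twice.

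First, add $e_0$ to $\alpha$, as a parallel edge if necessary, and condition on the label of one endpoint of $e_0$. This leaves $v(\alpha)+1$ free vertices, so

$$|\mathbb E[\xi_{e_0}\xi^\alpha]|\le(K\sigma)^{k+1}q^{-v(\alpha)-1}.$$

Second, let $\beta\subsetneq\alpha$ be rooted, and condition on the labels of all vertices of $\beta\cup\{e_0\}$. These labels determine $A^\beta$, and the other labels remain independent and uniform. Since $\alpha$ is rooted, every component of $\alpha\setminus\beta$ contains a conditioned vertex. Hence

$$\big|\mathbb E[\xi^{\alpha\setminus\beta}\mid A^\beta=1]\big|\le(K\sigma)^{k-|\beta|}q^{-(v(\alpha)-v(\beta))}.$$

Induction on $k$ in (4) now gives

$$|\hat w_\alpha|\le(k+1)^k(K\sigma)^{k+1}q^{-v(\alpha)-1}.$$

The case $k=0$ is the first estimate. For $k\ge1$, the powers of $K\sigma$ and $q$ agree in all terms, and the coefficients sum to at most $1+\sum_{j<k}\binom kjk^j\le(k+1)^k$.

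**Step 5: summation.** A rooted set with $k$ edges has $v\le k$ vertices outside $e_0$. For each $v$, there are at most $(2m)^v(k+2)^{2k}$ such sets. Because $m=q^2$, the factor $m^v$ cancels the factor $q^{-2v}$ in $w_\alpha^2$. Using $\sum_{v\le k}2^v\le4^k$, inequality (3) becomes

$$\mathbb EU^2\ \le\ \frac{K^2\sigma^2}{q^2}\sum_{k=0}^d\Big[4\,(d+2)^2\cdot16^2(d+1)^2\cdot K^2\sigma^2\cdot2\lambda\Big]^k.$$

The bracket is $O(d^6\log^2q\cdot\eta n/q^3)$, which is at most $1/2$ when $c$ is small. Thus $\mathbb EU^2\le2K^2\sigma^2/q^2=4K^2\eta/q$. ∎

### C.3 From Correlation to Log-Loss

**Part 1.** Let $z_i$ be the fraction of right labels allowed with left label $i$. Lemma 3 gives $z_i\ge1/4$ and $\operatorname{avg}_i(1-z_i)\ge0.9\eta$. Therefore

$$\mathbb E[Z_x(1-Z_x)]=(1-1/m)\operatorname{avg}_iz_i(1-z_i)\ge\eta/5.$$

Now apply (1).

**Part 2.** Center the logits:

$$\tilde F_{xy}=(F_x-\operatorname{avg}_{x'}F_{x'})+(F_{xy}-\operatorname{avg}_{y'}F_{xy'}).$$

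Drop all outcomes outside $X$ from the first softmax denominator, and all outcomes outside $Y$ from the second. Jensen's inequality then gives $\log(m^2r(x\cdot y))\le\tilde F_{xy}$.

Each $\tilde F_e$ has degree at most $d$, and $\operatorname{avg}_e\tilde F_e=0$. Writing $\|\tilde F\|^2=\operatorname{avg}_e\tilde F_e^2$, we also have $\mathbb E\|\tilde F\|^2\le2B^2$. Put

$$S=\operatorname{avg}_eA_e\tilde F_e=(1-\eta)\operatorname{avg}_e\xi_e\tilde F_e.$$

When $Z>0$, we have $\operatorname{gain}(r)\le S/Z$. When $Z=0$, both the gain and $S$ are zero. Lemma 5 gives

$$\mathbb E\,\frac S{1-\eta}\le2\sqrt2\,KB\sqrt{\eta/q}.$$

It remains to replace $1-\eta$ by $Z$. Since $|S|\le\sqrt Z\,\|\tilde F\|$,

$$\Big|\frac SZ-\frac S{1-\eta}\Big|\le2\|\tilde F\|\,\frac{|Z-1+\eta|}{\sqrt Z}.$$

Changing one label changes $Z$ by at most $1/m$. McDiarmid's inequality therefore gives $\Pr[|Z-\mathbb EZ|\ge u]\le2e^{-mu^2}$. Moreover, $|\mathbb EZ-1+\eta|\le1/q$, and a positive $Z$ is at least $m^{-2}$. Hence

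$$\mathbb E\Big[\frac{(Z-1+\eta)^2}Z;\ Z>0\Big]\le4\,\mathbb E(Z-1+\eta)^2+m^2\Pr[Z<\tfrac14]=O(q^{-2}).$$

By Cauchy–Schwarz, the replacement costs $O(B/q)$. Since $\eta\ge1/q$, we conclude that $\mathbb E\operatorname{gain}(r)=O(Bd\log q\,\sqrt{\eta/q})$. This is the stated bound. ∎

## D Proof of Theorem 4

**The instance.** Let $q=\lceil m^{1/2+\gamma}\rceil$, $\Lambda=\{0,\dots,q\}$ and $\Pi=\{(i,i):i\ge1\}$. Labels are independent. Label $0$ has probability $1/2$, and every other label has probability $1/(2q)$. Set

$$k=\frac m{2q},\qquad\eta=\frac1{4q},\qquad n=\lfloor m^2/2\rfloor.$$

Then $V=(4+o(1))m$.

With probability $1-o(1)$, every nonzero label occurs $(1+o(1))k$ times in each of $X$ and $Y$. Call such labelings *typical*. For them, the set $\mathcal N$ of noncanonical cells has size

$$|\mathcal N|=(1+o(1))\,\eta m^2=(1+o(1))\,mk/2,$$

and every $Z_x$ is $1-o(1)$. Part 1 follows from (1).

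For part 2, suppose that a polynomial-time learner achieves gain at least $c\eta$ with probability bounded away from zero, for infinitely many $m$. We may take $c\le1$.

**Step 1: a gain locates noncanonical cells.** Fix a typical labeling and an output $r$ with this gain. Let $r_e=m^2r(e)$ and $s_e=\max\{0,1-r_e\}$. We have $\log r_e\le r_e-1-s_e^2/2$ and $\sum_er_e\le m^2$. So, for large $m$,

$$\frac c2|\mathcal N|\ \le\ Zm^2\operatorname{gain}(r)=\sum_{e\notin\mathcal N}\log r_e\ \le\ \sum_{e\in\mathcal N}s_e-\frac12\sum_{e\notin\mathcal N}s_e^2.$$

Let $H=\{e:s_e\ge c/4\}$. Since $s_e\le1$, the display implies

$$|H\cap\mathcal N|\ge\frac c4|\mathcal N|,\qquad|H|\le\frac{33}{c^2}|\mathcal N|.$$

**Step 2: label 1 is often exposed.** Write $H_x,\mathcal N_x\subseteq Y$ for the rows of these sets, and let $C_0=1056/c^3$. Call row $x$ *good* if $|H_x|\le C_0k$ and $|H_x\cap\mathcal N_x|\ge ck/32$.

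At most $33|\mathcal N|/(c^2C_0k)$ rows violate the first condition. Each has at most $2k$ noncanonical cells, so together they contribute at most $c|\mathcal N|/16$ to $H\cap\mathcal N$. Rows that violate the second condition contribute at most $cmk/32=(1+o(1))c|\mathcal N|/16$. Good rows therefore contribute at least $c|\mathcal N|/9$.

Each label accounts for at most $2|\mathcal N|/q$ noncanonical cells. Hence at least $cq/18$ nonzero labels have a good row.

Permuting the names $1,\dots,q$ changes neither the law of $f$ nor the learner's input. So, with probability bounded away from zero, some good row has label $1$.

**Step 3: embedding a graph.** We are given a graph $G$ on $X\cup Y$. In the planted case, each vertex belongs to the clique with probability $1/(q+1)$. This is at most $(2m)^{-1/2-\gamma/2}$ for large $m$.

Independently for each vertex, assign each label in $\{2,\dots,q\}$ with probability $1/(2q)$, and otherwise call the vertex *open*. For the analysis, give an open vertex label $1$ if it is in the clique and label $0$ if not. A vertex is open with probability $(q+1)/(2q)$, so in the planted case the labels have the required law.

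Define a bit $O_{xy}$ for each cell:

- If $x$ and $y$ are both open, set $O_{xy}=1$ exactly when $xy$ is not an edge of $G$.
- If they have the same label $i\ge2$, set $O_{xy}=0$.
- Otherwise, toss a fair coin.

In the planted case, given the labels, these bits are zero on $\mathcal N$ and are independent fair coins elsewhere.

For each cell with $O_e=1$, draw a $\mathrm{Poisson}(\log2)$ number of copies, conditioned to be positive. The canonical cells then have independent $\mathrm{Poisson}(\log2)$ counts. Shuffle the copies and keep the first $n$, answering "null" if there are too few. Since $\log2>1/2$, there are enough with probability $1-o(1)$. The joint law of the labels and the corpus is therefore within total variation $o(1)$ of our instance. Finite-precision sampling does not change this.

**Step 4: the test.** Run the learner for its polynomial time bound and compute $H$. Let $S_x$ be the set of open vertices in $H_x$. Answer "planted" if some $S_x$ has size at most $C_0k$ and spans at least $\frac12\binom{|S_x|}2+k^{7/4}$ edges of $G$.

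In $G(2m,1/2)$, with probability $1-o(1)$, every set of at most $C_0k$ vertices spans a number of edges that differs from its mean by less than $k^{7/4}$. Indeed, Hoeffding's inequality gives failure probability $e^{-\Omega(k^{3/2})}$ for each set, there are $e^{O(k\log m)}$ sets, and $k$ is polynomial in $m$. So the test accepts a null graph with probability $o(1)$.

In the planted case, suppose $x$ is a good row with label $1$. Then $|S_x|\le C_0k$, and the set $S'$ of clique vertices in $S_x$ has size at least $ck/32$. Apply the same uniform estimate to $S_x$ and to $S'$ in the graph before planting. It shows that $S_x$ spans at least

$$\frac12\binom{|S_x|}2+\frac12\binom{|S'|}2-2k^{7/4}$$

edges of $G$. The middle term is $\Omega(k^2)$, so the test accepts.

By Step 2, this happens with probability bounded away from zero for infinitely many $m$. That contradicts Conjecture 1. ∎
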